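# DETERMINISTIC CONVERGENCE RATES UNDER A SECANT ANGLE CONDITION: THE OPTIMAL EXPONENT IS 4/5 FOR ITERATES AND 1 FOR GRADIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** A restart test that makes conjugate gradient methods strongly convergent requires the angle between a step and the resulting change of gradient to stay below a right angle by a fixed margin. We study functions that have a unique minimizer and pass this test at every pair of points. For $C^2$ functions this means convexity and a bound $K$ on the condition number of each individual Hessian, whose size is unrestricted. Given $K$ and a bound on the distance to the minimizer, a new deterministic method halves that bound with $O(K^{4/5}\log K)$ evaluations of the function and its gradient. For large $K$, dimension at least $K^{4/5}$ and relative accuracy at most $K^{-2}$, no deterministic first-order method is faster by more than a power of $\log K$. For the gradient norm, in every dimension at least two, no deterministic line search method improves the asymptotic worst-case iteration count of steepest descent by more than a factor $O(\log K)$.

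**Keywords:** conjugate gradient method; restart condition; strong convergence; $\delta$-monotone gradient; oracle complexity

**MR Subject Classification:** 90C25; 90C60; 65K10

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable with gradient $g$. We are concerned with the problem

$$\min_{x\in\mathbb R^n} f(x).\tag{1.1}$$

Conjugate gradient (CG) methods for (1.1) have the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-g_k+\beta_kd_{k-1},\tag{1.2}$$

where $g_k=g(x_k)$. We write $y_k=g_{k+1}-g_k$. For general functions, classical results such as [3] give only $\liminf\|g_k\|=0$. Dong, He, Kong and Li [1] modified a formula of Yao, Wei and Huang [2] and obtained strong convergence, $\|g_k\|\to0$. Their proof depends on restarting whenever

$$d_{k-1}^Ty_{k-1}\le\varepsilon_1\|d_{k-1}\|\,\|y_{k-1}\|.\tag{1.3}$$

The test (1.3) measures conditioning. Fix $K\ge4$ and put $\delta=2\sqrt K/(K+1)$. Let $\mathcal Q_K$ be the class of $C^1$ functions that have a unique minimizer $x^*$ and satisfy

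$$(g(x)-g(x'))^T(x-x')\ge\delta\,\|g(x)-g(x')\|\,\|x-x'\|,\qquad x,x'\in\mathbb R^n.\tag{1.4}$$

These functions are convex, and the method of [1] never restarts on them if $\varepsilon_1<\delta$. For $C^2$ functions, (1.4) is equivalent to $0\le\lambda_{\max}(\nabla^2f(x))\le K\lambda_{\min}(\nabla^2f(x))$ at each $x$. Hessians at different points are not compared.

Maps satisfying (1.4) are called $\delta$-monotone. Their geometry was studied by Kovalev and Maldonado [4] and by Kovalev [5]. Taking $x'=x^*$ in (1.4) gives the angle condition under which the normalized gradient method of Shor and Goffin [6] halves a bound on $\|x-x^*\|$ in $O(K)$ steps. If all Hessians lie between $\mu I$ and $K\mu I$ for one $\mu>0$, then the optimal asymptotic cost of a halving in high dimension is of order $\sqrt K$ [7, 8]. Rates governed by local or generalized smoothness have been obtained in [9–12]. To our knowledge, those results give no accelerated bound in terms of $K$ alone.

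In this paper we determine how fast strong convergence can be on $\mathcal Q_K$. An *evaluation* is the computation of $f$ and $g$ at one point. Let $N(K,\varepsilon)$ be the least worst-case number of evaluations with which a deterministic method, given $K$, $x_0$ and $R\ge\|x_0-x^*\|$, finds a point within $\varepsilon R$ of $x^*$. For large $K$, $n\ge K^{4/5}$ and $0<\varepsilon\le K^{-2}$, we prove

$$c\,\frac{K^{4/5}}{\log^4K}\,\log\frac1\varepsilon\ \le\ N(K,\varepsilon)\ \le\ C\,K^{4/5}\log K\,\log\frac1\varepsilon .\tag{1.5}$$

Here and below, $c$ and $C$ are positive absolute constants that may change from line to line. Thus the convergence of the iterates can be accelerated, but not to the rate that CG attains on quadratics.

For the gradient norm we count line searches. Steepest descent with a suitable stepsize halves $\|g_k\|$ in $O(K)$ iterations. For $n\ge2$, every deterministic line search method asymptotically needs $cK/\log K$ iterations per halving in the worst case.

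Section 2 presents the method. Section 3 proves the upper bounds, and Section 4 proves the lower bounds.

## 2 A Chord Method and Its Properties

Accelerated methods normally use a bound on the curvature near the current point. Condition (1.4) supplies no such bound, which raises the following question.

*Can a method be accelerated using only the angle between steps and gradient changes?*

Our answer uses the fact that a long chord of a level set controls $f$ in every direction from its midpoint. Write $f^*=f(x^*)$. Let $\mathcal M_K$ be the closed convex cone of symmetric matrices $H$ with $\mu I\preceq H\preceq K\mu I$ for some $\mu\ge0$.

**Lemma 2.1** (a) If $f$ is $C^2$ with all Hessians in $\mathcal M_K$, then (1.4) holds. When $n\ge2$ and $f\in C^1$, one exceptional point is allowed.

(b) If (1.4) holds and $\|b\|\ge\sqrt K\|a\|$, then for every $x$,

$$f(x+a)+f(x-a)\le f(x+b)+f(x-b).\tag{2.1}$$

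**Proof** (a) The mean Hessian $H$ on a segment belongs to $\mathcal M_K$. If $H\neq0$, then $\mu>0$, and $(H-\mu I)(K\mu I-H)\succeq0$ gives

$$(K+1)\mu\, s^THs\ge\|Hs\|^2+K\mu^2\|s\|^2\ge2\sqrt K\mu\|Hs\|\|s\|.$$

This is (1.4). Segments through an exceptional point are handled by continuity.

(b) Assume $b\ne0$, and put $s=b+a$, $s'=b-a$. The right side of (2.1) minus the left side equals

$$\int_0^1\big(g(x-b+ts+s')-g(x-b+ts)\big)^Ts\,dt .$$

The gradient difference is zero or makes an angle at most $\arccos\delta$ with $s'$. The cosine of the angle between $s$ and $s'$ is at least

$$\frac{\|b\|^2-\|a\|^2}{\|b\|^2+\|a\|^2}\ge\frac{K-1}{K+1}=\sqrt{1-\delta^2}.$$

The two angles therefore sum to at most $\pi/2$, and the integrand is nonnegative. ∎

Expanding (2.1) to second order gives the converse of (a). In the rest of this section $f\in\mathcal Q_K$, and every procedure stops if it meets a zero gradient.

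A *cut of depth $\rho$ for a set $S$ at $z$* is a unit vector $\nu$ such that $\nu^T(z-x)\ge\rho$ for all $x\in S$.

Our basic operation is a *trial step*. It couples a primal and a dual point, as in [8] and in the level methods of [13]. Its data are points $A,B,z$ and numbers $t\in[0,1/2]$, $\rho>0$ and $v'$, with $8\sqrt K\,t\rho\le\|A-B\|$. With $M=(A+B)/2$, it computes

$$\xi=\frac{(1-t)M+2tz}{1+t},\qquad \nu=\frac{g(\xi)}{\|g(\xi)\|},\qquad \zeta=z-\rho\nu,\qquad P=(1-t)M+t\zeta .\tag{2.2}$$

The step *succeeds* if $f(P)\le\frac{1-t}2(f(A)+f(B))+tv'$.

**Lemma 2.2** If a trial step fails, then $\nu$ is a cut of depth $\rho$ for $\{f\le v'\}$ at $z$.

**Proof** Let $l$ be the tangent affine function of $f$ at $\xi$, and let $a=2t\rho\nu/(1-t)$. Then $\|a\|\le\|A-B\|/(2\sqrt K)$, so (2.1) gives $f(M-a)\le f(A)+f(B)-l(M+a)$. Moreover,

$$P=\tfrac{1-t}2(M-a)+\tfrac{1+t}2\,\xi,\qquad \tfrac{1+t}2f(\xi)=\tfrac{1-t}2\,l(M)+t\,l(z).$$

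By convexity, $f(P)\le\frac{1-t}2(f(A)+f(B))+t\,l(\zeta)$. Failure thus implies $l(\zeta)>v'$. If $f(x)\le v'$, then $l(x)<l(\zeta)$, which means $\nu^T(z-x)>\rho$. ∎

Cuts are accumulated by Haugazeau's projection (see [14]). Fix an affine subspace $\Pi$ and an *anchor* $z_0\in\Pi$, and start from $z=z_0$. Given a cut $\nu$ of depth $\rho$ for $S$ at $z$, we *update* $z$ to the projection $z^+$ of $z_0$ onto

$$\{x\in\Pi:\ (x-z)^T(z-z_0)\ge0,\ \ \nu^T(z-x)\ge\rho\}.\tag{2.3}$$

By induction this set contains $S\cap\Pi$, so $S\cap\Pi$ is empty if (2.3) is. Otherwise,

$$\|z^+-z_0\|^2\ge\|z-z_0\|^2+\rho^2,\tag{2.4}$$

and the direction of $z_0-z^+$ is a cut of depth $\|z^+-z_0\|$ for $S\cap\Pi$ at $z_0$.

Whenever a chord is being processed, we put the origin at its midpoint and write it as $[-b,b]$.

**Algorithm 2.1** (string procedure)

The data are $b\ne0$, $v\ge\max\{f(b),f(-b)\}$, $\Delta\ge0$, a point $z_0$, and a unit vector $e$ with $e^Tz_0=0$ and $\omega:=e^Tb>0$.

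**Step 1** Set $m=2\lceil K^{1/5}\rceil$, $\rho=m\omega/(8\sqrt K)$ and $z=z_0$. For $|i|\le m$, set $P_i=ib/m$ and $\theta_i=0$.

**Step 2** For each $|i|<m$ in turn, set $t_i=|e^T(P_{i+1}-P_{i-1})|/(m\omega)$ and make the trial step with data $P_{i-1},P_{i+1},z,t_i,\rho,v-\Delta$.

- After a failure, update $z$ with anchor $z_0$ and $\Pi=\mathbb R^n$. Stop if (2.3) is empty or $\|z-z_0\|\ge\omega/2$. Otherwise repeat the trial step.
- After a success, record $P_i^+=P$ and $\theta_i^+=(1-t_i)(\theta_{i-1}+\theta_{i+1})/2+t_i$.

**Step 3** Replace $P_i,\theta_i$ by $P_i^+,\theta_i^+$ for $|i|<m$. If some $\theta_i\ge1/8$, return $P_i$. Otherwise go to Step 2.

**Lemma 2.3** Algorithm 2.1 uses $O(K^{3/5})$ evaluations and produces one of the following:

(a) a point $P$ with $f(P)\le v-\Delta/8$ and $\|P\|\ge\|z_0\|/8-\|b\|$;

(b) a cut of depth $\omega/2$ for $\{f\le v-\Delta\}$ at $z_0$.

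**Proof** Since $4\le m\le4\sqrt K$, we have $\rho\le\omega/2$. Hence every $\zeta$ in (2.2) satisfies $\|\zeta-z_0\|\le\omega$. Induction using (2.2) shows that $f(P_i)\le v-\theta_i\Delta$ and

$$P_i=c_ib+\theta_iz_0+r_i,\qquad |c_i|\le1-\theta_i,\qquad |c_i-i/m|\le\theta_i,\qquad\|r_i\|\le\theta_i\omega .\tag{2.5}$$

In particular $|e^TP_i|\le\omega$. So $t_i\le2/m\le1/2$ and $8\sqrt Kt_i\rho\le\|P_{i+1}-P_{i-1}\|$, as the next trial steps require. A return in Step 3 gives (a). A stop in Step 2 gives (b), since any unit vector is a cut for the empty set.

By (2.4), there are at most $16K/m^2+1$ failures. To count the executions of Step 2, let $W=\sum_{|i|<m}(m^2-i^2)\theta_i$. While all $\theta_i<1/8$, we have $W\le m^3/4$, and (2.5) gives $|e^TP_i-\omega i/m|\le\omega/4$. Telescoping then yields $\sum_{|i|\le m/2}t_i\ge1/m$. Since $\theta_{\pm m}=0$, summation by parts gives

$$W^+\ge W-\sum_{|i|<m}\theta_i+\frac78\sum_{|i|<m}(m^2-i^2)t_i\ge W-\frac m4+\frac{21m}{32}\ge W+\frac m4 .$$

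Step 2 is therefore executed at most $m^2+1$ times. The total cost is $O(m^3+K/m^2)=O(K^{3/5})$. ∎

The next lemma lengthens a chord when the minimizer is far away.

**Lemma 2.4** Let $b\neq0$ and $f(\pm b)\le v$, and let $u$ be a unit vector with $|u^Tb|\ge\|b\|/2$. With $O(K^{3/5}\log K)$ evaluations, one can either find $P$ with $f(P)\le v$ and $\|P\|\ge4\|b\|$, or establish that $u^Tx^*<80\|b\|$.

**Proof** Put $S=\{f\le v\}$, $h=40\|b\|$ and $\Pi=\{x:u^Tx=h\}$. We use the anchor $z_1=hb/(u^Tb)\in\Pi$, which satisfies $h\le\|z_1\|\le2h$.

First make the trial step with data $-b,b,z_1,\frac12,\|b\|/(2\sqrt K),v$. If it succeeds, $P=\zeta/2$ is the required point. Otherwise an update gives $z\in\Pi$ with $d:=\|z-z_1\|\ge\|b\|/(2\sqrt K)$, unless (2.3) is empty.

Now repeat the following. Because $z-z_1\perp u$, we have $\operatorname{dist}(z,\mathbb Rb)\ge d/2$. Let $e$ be the direction of the component of $b$ orthogonal to $z$. Then $\omega=e^Tb\ge\|b\|d/(2\|z\|)$. Run Algorithm 2.1 with $\Delta=0$ and $z_0=\lambda z$, where $\lambda=h/\|z\|\le1$.

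Outcome (a) gives the required point. In outcome (b), apply the cut to $\lambda x$ for $x\in S$. This is allowed because $S$ is convex and contains $0$. We obtain a cut for $S$ at $z$ of depth $\omega/(2\lambda)\ge d/160$. Updating $z$ multiplies $d^2$ by at least $1+160^{-2}$.

If no point is found, then after $O(\log K)$ repetitions either (2.3) is empty or $d>4\sqrt Kh$. In both cases $S\cap\Pi$ contains no point of norm at most $2\sqrt Kh$.

Suppose nevertheless that $u^Tx^*\ge2h$. Let $x'=x^*/2+\|x^*\|u/(2\sqrt K)$. Inequality (2.1) for the chord $[0,x^*]$ gives $f(x')+f^*\le f(0)+f^*$, so $x'\in S$. Also $\|x'\|\le\|x^*\|$ and $u^Tx'\ge\max\{h,\|x^*\|/(2\sqrt K)\}$. Then $hx'/(u^Tx')$ lies in $S\cap\Pi$ and has norm at most $2\sqrt Kh$, a contradiction. ∎

The complete method first takes normalized gradient steps, which remove all but $O(K^{1/5})$ of the required halvings of $f-f^*$. It then performs the remaining halvings with chords. The absolute constant $C_0$ is fixed in Theorem 3.2.

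**Algorithm 2.2** (chord method)

The data are $K$, $x_0$ and $R>0$.

**Step 1** Set $q=\lceil K^{1/10}\rceil$ and $r=qR/(32\sqrt K)$. Choose $b_0$ with $\|b_0\|=r$, and let $\Phi(z)=\max\{f(z+b_0),f(z-b_0)\}$. Starting at $x_0$, take $\lceil4R^2/r^2\rceil$ steps $z\leftarrow z-r\nu$, where $\nu$ is the normalized gradient at whichever of $z\pm b_0$ has the larger value. Let $\bar z$ be the visited point with least $\Phi$.

**Step 2** Take the chord $[\bar z-b_0,\bar z+b_0]$. Set $v=\Phi(\bar z)$ and

$$\Delta=v-f(\bar z)+(R+\|\bar z-x_0\|)\|g(\bar z)\|.$$

**Step 3** Write the current chord as $[-b,b]$. Run Algorithm 2.1 with $z_0=0$ and $e=b/\|b\|$.

- If it returns $P$, replace the chord by $[(P-b)/2,(P+b)/2]$ and $v$ by $v-\Delta/16$. We call this a *descent*.
- If it returns a cut $\nu$, apply Lemma 2.4 to the directions of $-\nu+3e$ and $-\nu-3e$. If a point $P$ is found, replace the chord by $[0,P]$. We call this an *extension*. If neither application finds a point, halve $\Delta$.

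**Step 4** After $\lceil C_0K^{1/5}\rceil$ executions of Step 3, return an endpoint of the chord.

Both vectors $-\nu\pm3e$ have norm at most $4$, and their components along $e$ have absolute value at least $2$. So Lemma 2.4 applies to them. By convexity, the chord always lies in $\{f\le v\}$.

## 3 Convergence Analysis

The upper bounds require neither a Lipschitz gradient nor strong convexity.

**Assumption 3.1** The function $f$ belongs to $\mathcal Q_K$, and $\|x_0-x^*\|\le R$.

We begin with an auxiliary estimate for function values.

**Lemma 3.1** Suppose that Assumption 3.1 holds. Let $v_0,\Delta_0$ be the values set in Step 2, and let $D$ be the diameter of $\{f\le v_0\}$. For every integer $J\ge1$, after at least $10^5(J+\log_2(D/2r))$ executions of Step 3 we have $v-f^*\le1280\cdot2^{-J}\Delta_0$.

**Proof** Convexity gives $v_0-f^*\le\Delta_0$. Suppose that $\Delta$ is about to be halved. By Lemma 2.4, $(-\nu\pm3e)^Tx^*<320\|b\|$ for both signs, so $-\nu^Tx^*<320\|b\|$. The point $x^*/640$ therefore violates the cut, which has depth $\|b\|/2$. Hence

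$$v-\Delta<f(x^*/640)\le v-(v-f^*)/640 .$$

It follows that $v-f^*\le1280\Delta$ at all times. In particular, at most $20480$ descents occur for each value of $\Delta$.

A descent halves the length of the chord, an extension at least doubles it, and the length never exceeds $D$. So the number of extensions exceeds the number of descents by at most $\log_2(D/2r)$. The stated number of executions must therefore include $J$ halvings of $\Delta$. ∎

Function values can fall by many orders of magnitude while a level set hardly shrinks. The following theorem shows that the higher level sets must then contain large balls.

**Theorem 3.1** Let $f\in\mathcal Q_K$ and $f(M\pm b)\le f^*+E$. For every integer $1\le q\le\sqrt K$,

$$f(M+a)\le f^*+2^{q^2}E\qquad\text{whenever}\quad\|a\|\le\frac{q\|b\|}{4\sqrt K}.\tag{3.1}$$

**Proof** Assume $f^*=0$. For $|i|\le q$ and $0\le j\le q^2$, put

$$x_{i,j}=M+\frac iq\,b+\frac j{q^2}\Big(1-\frac{i^2}{q^2}\Big)a .$$

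Let $|i|<q$ and $j<q^2$. The chord $[x_{i-1,j},x_{i+1,j}]$ has half-length at least $(\|b\|-2\|a\|)/q\ge\|b\|/(2q)$. The distance from its midpoint to $x_{i,j+1}$ is at most $2\|a\|/q^2\le\|b\|/(2q\sqrt K)$. Since $f\ge0$, (2.1) gives

$$f(x_{i,j+1})\le f(x_{i-1,j})+f(x_{i+1,j}).$$

We also have $f(x_{i,0})\le E$ and $x_{\pm q,j}=M\pm b$. By induction $f(x_{i,j})\le2^jE$, and $x_{0,q^2}=M+a$. ∎

**Theorem 3.2** Suppose that Assumption 3.1 holds, and let $C_0$ be a sufficiently large absolute constant. Then Algorithm 2.2 returns a point within $R/2$ of $x^*$ after $O(K^{4/5}\log K)$ evaluations.

**Proof** Let $E>0$ be the minimum of $f-f^*$ on the sphere $\|x-x^*\|=R/2$, attained at $\bar x$. By convexity,

$$f(x)-f^*\ge2E\|x-x^*\|/R\qquad\text{if }\|x-x^*\|\ge R/2 .\tag{3.2}$$

It is therefore enough to reach $v-f^*<E$.

Let $M=(x^*+\bar x)/2$ and $\bar v=f^*+2^{q^2}E$. Theorem 3.1 gives $f\le\bar v$ on the ball of radius $2r$ about $M$. Thus $\Phi\le\bar v$ on the ball of radius $r$ about $M$.

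In Step 1, $\nu$ is the direction of a subgradient of $\Phi$. If $\Phi(z)>\bar v$, then $\nu^T(M+r\nu-z)<0$, and so

$$\|z-r\nu-M\|^2\le\|z-M\|^2-r^2 .$$

Since $\|x_0-M\|<2R$, this cannot happen at every step. Hence $v_0\le\bar v$. Step 1 costs $O(K/q^2)=O(K^{4/5})$ evaluations.

By (3.2), $D\le2^{q^2}R$. Next apply (2.1) at $\bar z$, with $b=b_0$ and with $a$ of length $r/\sqrt K$ along $g(\bar z)$. This gives

$$f(\bar z)+r\|g(\bar z)\|/\sqrt K\le f(\bar z+a)\le2v_0-f^* .$$

Thus $\|g(\bar z)\|\le2\sqrt K(v_0-f^*)/r$. Since $R+\|\bar z-x_0\|\le CKr$, we obtain $\Delta_0\le CK^{3/2}2^{q^2}E$.

By Lemma 3.1, $C(q^2+\log K)$ executions of Step 3 give $v-f^*<E$. Choose $C_0$ so that this number is at most $C_0K^{1/5}$. Each execution costs $O(K^{3/5}\log K)$ evaluations. ∎

Repeating Algorithm 2.2 with radii $R,R/2,R/4,\dots$ proves the upper bound in (1.5), in every dimension. For the gradient norm, a classical method suffices.

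**Theorem 3.3** Let $f\in\mathcal Q_K$ and $g_k\ne0$. There is $\alpha_k>0$ such that $x_{k+1}=x_k-\alpha_kg_k$ satisfies $\|y_k\|=\delta\|g_k\|$. For every such step,

$$\|g_{k+1}\|\le\frac{K-1}{K+1}\|g_k\|.\tag{3.3}$$

**Proof** The level sets are bounded, so $f$ has a minimizer along the ray. There the gradient is orthogonal to $g_k$, and its difference from $g_k$ has norm at least $\|g_k\|$. Continuity gives the required $\alpha_k$. By (1.4), $g_k^Ty_k\le-\delta^2\|g_k\|^2$. Hence $\|g_k+y_k\|^2\le(1-\delta^2)\|g_k\|^2$. ∎

## 4 Lower Bounds

We now compare these rates with those of all deterministic methods. Evaluations made inside line searches are counted in the first theorem.

**Theorem 4.1** Let $K$ be sufficiently large and $n\ge K^{4/5}$. For every deterministic first-order method, every $x_0$ and every $R>0$, there is $f\in\mathcal Q_K\cap C^2$ with Lipschitz gradient and $\|x_0-x^*\|\le R$ such that the $k$th evaluation point satisfies

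$$\|x_k-x^*\|\ge\frac RK\exp\Big(-\frac{Ck\log^4K}{K^{4/5}}\Big),\qquad k\ge1.\tag{4.1}$$

Treating the output as one more evaluation point gives the lower bound in (1.5).

The proof uses a resisting oracle [7] built from locally smoothed maxima, as in Guzmán and Nemirovski [15]. Let $p$ be a sufficiently large integer, and from now on let $m=p^3$. We construct $p$ successive obstacles, each costing $m$ evaluations. Each obstacle is almost flat in the directions of the later ones, so all of them fit at one length scale. The method cannot exploit these flat directions, because it has not yet seen them.

The first lemma places cones below a paraboloid. Its proof adapts the comparison of variance and spread that Paterson, Peres, Thorup, Winkler and Zwick [16] used for the overhang problem.

**Lemma 4.1** For points $u_1,\dots,u_m$ there are affine functions $a_k$, with $a_k$ depending only on $u_1,\dots,u_k$, such that

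$$a_k(x)+\|x-u_k\|/p\le\|x\|^2\quad\text{for all }x,\tag{4.2}$$

$$a_k(u_j)+\|u_j-u_k\|/p\le a_j(u_j)\quad\text{for }j<k,\tag{4.3}$$

$$a_k(u_k)\ge\|u_k\|^2-1,\qquad\|\nabla a_k-2u_k\|\le2 .\tag{4.4}$$

**Proof** Start with $\phi_1(x)=\|x\|^2$. Given $\phi_k$, the convex envelope of $\phi_k-\|\cdot-u_k\|/p$ is finite. Let $a_k$ be a supporting affine function of this envelope at $u_k$. Obtain $\phi_{k+1}$ from $\phi_k$ by lowering its value at $u_k$ to $a_k(u_k)$. Then (4.2) and (4.3) hold.

Fix $k$ and $\eta>0$. By the definition of the envelope, for each $j\le k$ there is a finitely supported probability measure $\nu_j$ with mean $u_j$ such that

$$\int\phi_j\,d\nu_j-r_j/p\le a_j(u_j)+\eta,\qquad r_j=\int\|x-u_j\|\,d\nu_j .$$

Let $\mu_{k+1}$ be the unit mass at $u_k$. For $j=k,\dots,1$, let $\pi_j=\mu_{j+1}(\{u_j\})$, and obtain $\mu_j$ by replacing this atom with $\pi_j\nu_j$. Then

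$$\int\phi_j\,d\mu_j\le\int\phi_{j+1}\,d\mu_{j+1}+\pi_jr_j/p+\eta .$$

The measure $\mu_1$ has mean $u_k$. Put $V=\int\|x-u_k\|^2d\mu_1$. Summing over $j$ gives

$$\|u_k\|^2+V\le a_k(u_k)+\frac1p\sum_j\pi_jr_j+k\eta .\tag{4.5}$$

By Jensen's inequality, replacement $j$ increases the variance by at least $\pi_jr_j^2$. It also increases the spread $\iint\|x-x'\|\,d\mu\,d\mu$ by at least $\pi_j^2r_j$. The spread of $\mu_1$ is at most $\sqrt{2V}$. Hölder's inequality now gives

$$\sum_j\pi_jr_j\le\Big(m\sum_j\pi_jr_j^2\,\sum_j\pi_j^2r_j\Big)^{1/3}\le2p\sqrt V .$$

Since $V-2\sqrt V\ge-1$, letting $\eta\to0$ in (4.5) proves the first part of (4.4). The second follows from $a_k(x)\le\|x\|^2$ at $x=\nabla a_k/2$. ∎

Let $\mathcal B=\{x:\|x\|\le p\}$. We next smooth a maximum of cones while controlling its pointwise condition number.

**Lemma 4.2** Let $u_1,\dots,u_m\in\mathcal B$, and let $l_1,\dots,l_m$ be affine with $\|\nabla l_k\|\le11\sqrt m$. Put $\bar l_k(x)=l_k(x)+\|x-u_k\|/p+1/m$. There is $S\in C^2(\mathbb R^n)$ with the following properties at each $x\in\mathcal B$.

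(a) $\max_kl_k\le S\le\max_k\bar l_k$, and $\|\nabla S\|\le12\sqrt m$.

(b) If $\bar l_j(x)\le l_k(x)$ for all $j>k$, then $S(x)$ and $\nabla S(x)$ depend only on $x$ and $(l_i,u_i)_{i\le k}$.

(c) For some $\mu\in[0,p/2]$, we have $\mu I\preceq\nabla^2S\preceq(C\mu\,p^5\log^3p+1)I$.

**Proof** In this proof put

$$q=\lceil20\log_2p\rceil,\qquad r_k(x)=(\|x-u_k\|^2+p^{-4})^{1/2},\qquad h_k=\frac{r_k^{1+1/q}}{2pq}.$$

On $\mathcal B$ we have $\frac12\le r_k^{1/q}\le2$. Hence

$$\frac{r_k}{4pq}\le h_k\le\frac{r_k}{pq},\qquad\|\nabla h_k\|\le\frac2{pq},\qquad\frac{I}{4pq^2r_k}\preceq\nabla^2h_k\preceq\frac{2I}{pqr_k}.\tag{4.6}$$

In particular, $l_k+qh_k\le\bar l_k$. Let $\Psi(t)=(1+t/q)_+^q$ and define

$$S(x)=\min_{\lambda\in\mathbb R}\Big\{\lambda+\sum_kh_k(x)\Psi(t_k)\Big\},\qquad t_k=\frac{l_k(x)-\lambda}{h_k(x)} .$$

The minimizing $\lambda$ is the unique root of $\sum_k\Psi'(t_k)=1$. The second derivative in $\lambda$ is positive there, so $S\in C^2$ by the implicit function theorem.

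Since $\Psi'(0)=1$, all $t_k\le0$ at the root. Thus $S\ge\lambda\ge\max l_k$. The choice $\lambda=\max\bar l_k$ gives $S\le\max\bar l_k$. Set $\pi_k=\Psi'(t_k)$ and $\omega_k=\Psi(t_k)-t_k\Psi'(t_k)$, so that $\pi_k\le\omega_k\le q\pi_k$. Then

$$\nabla S=\sum_k(\pi_k\nabla l_k+\omega_k\nabla h_k),$$

which completes (a). In the situation of (b), $t_j\le-q$ for $j>k$. These terms drop out of the equation for $\lambda$ and out of the formulas for $S$ and $\nabla S$.

For a unit vector $d$, a second differentiation gives

$$d^T\nabla^2S\,d=\sum_k\omega_k\,d^T\nabla^2h_k\,d+\min_{\sigma\in\mathbb R}\sum_k\frac{\Psi''(t_k)}{h_k}\big((\nabla l_k-t_k\nabla h_k)^Td-\sigma\big)^2 .$$

Let $Z=\sum_k\pi_k/r_k\le p^2$ and $\mu=Z/(4pq^2)$. The first sum lies between $\mu$ and $2Z/p$.

In the second sum take $\sigma=0$. Only terms with $-q<t_k\le0$ contribute. Separating the cases $1+t_k/q\ge\frac12$ and $1+t_k/q<\frac12$ shows that $\Psi''(t_k)\le2\pi_k+2^{2-q}$. The second sum is therefore at most

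$$Cmpq\,(Z+mp^22^{-q})\le Cp^5q^3\mu+1 .$$

This proves (c). ∎

**Proof of Theorem 4.1** By translation and scaling, assume $x_0=0$ and $R=p$. The evaluations are divided into blocks of $pm=p^4$, and each block into $p$ stages of $m$.

*Part 1: one block.* Let $u_k$ be the $k$th evaluation point of the block if that point lies in $\mathcal B$, and let $u_k=0$ otherwise. Stage $s$ has the index set $I_s=\{(s-1)m+1,\dots,sm\}$. We choose orthonormal vectors $e_1,\dots,e_{pm}$ successively and write

$$w_s=-\frac1{\sqrt m}\sum_{k\in I_s}e_k,\qquad o_s=w_1+\dots+w_{s-1},\qquad w=w_1+\dots+w_p .$$

During stage $s$, apply Lemma 4.1 to the points $u_k-o_s$ to obtain $a_k$. Then choose $e_k$ orthogonal to $u_i$ and $\nabla a_i$ for $i\le k$, and to $e_i$ for $i<k$. This is possible if $n\ge3p^4$. Set

$$l_k(x)=a_k(x-o_s)+10\sqrt m\,e_k^Tx+5-\frac{k-(s-1)m}m .$$

By (4.4), $\|\nabla l_k\|\le11\sqrt m$. Let $S_s$ be the function of Lemma 4.2 for $(l_k,u_k)_{k\in I_s}$. Define

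$$F_0(x)=\frac{\|x\|^2}p-2,\qquad F_s(x)=\|x-o_s\|^2-\Big(1-\frac1p\Big)\sum_{k>sm}(e_k^Tx)^2+S_s(x)\quad(1\le s\le p).\tag{4.7}$$

We call $F_0$ the *wall* of the block. The set $\{F_0\le2\}$ lies in the interior of $\mathcal B$.

The quadratic parts in (4.7) have Hessians between $2I/p$ and $2I$. By Lemma 4.2, on $\mathcal B$ and for $0\le s\le p$,

$$\|\nabla F_s\|\le Cp^{3/2},\qquad\mu_sI\preceq\nabla^2F_s\preceq C\mu_s\,p^5\log^3p\;I,\qquad\mu_s=\mu_s(x)\in[1/p,p].\tag{4.8}$$

Since $e_j\perp u_k$ for $j\ge k$, (4.4) gives

$$F_s(u_k)\ge l_k(u_k)\ge3,\qquad k\in I_s.\tag{4.9}$$

Next we evaluate these functions at $w$. We have $F_0(w)=-1$. For $s\ge1$, the quadratic part of $F_s(w)$ equals $1+(p-s)/p\le2$. For $k\in I_s$ we have $a_k(w-o_s)=a_k(w_s)$ and

$$\|w-u_k\|\le\|w_s-(u_k-o_s)\|+\sqrt p .$$

Thus (4.2) gives $\bar l_k(w)\le1+p^{-1/2}-10+5\le-3$, and so $F_s(w)\le-1$. By (4.8),

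$$F_s(x)<0\qquad\text{for }\|x-w\|\le p^{-2},\quad0\le s\le p.\tag{4.10}$$

In view of (4.9), no evaluation point of the block lies in this small ball.

*Part 2: the objective function.* Build the next block in the same way in the coordinates $x'=p^4(x-w)$, and continue indefinitely. Block $j\ge0$ has a ball $\mathcal B_j$ of radius $p^{1-4j}$ in the original coordinates. These balls are nested and shrink to a point $x^*$. By (4.10), all functions of block $j$ are negative on $\mathcal B_{j+1}$.

List the functions of all blocks consecutively as $F_0,F_1,F_2,\dots$, and let $j(i)$ be the block of $F_i$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Put

$$\tau=p^{-20},\qquad L=\lceil30p\log_2p\rceil,\qquad\psi(t)=\int_0^t\frac{z_+^L}{1+z_+^L}\,dz ,$$

and define

$$f=\sum_{i\ge0}\tau^i\chi_i\,\psi(F_i),\qquad\chi_i=\prod_{i'<i}\chi(F_{i'}).\tag{4.11}$$

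Because of the walls, the sum is locally finite away from $x^*$. At $x^*$ every term is zero.

*Part 3: consistency of the answers.* Consider the $k$th evaluation of a block, made in stage $s$, and use the notation of Part 1. The earlier blocks are already completely determined. If the point lies outside $\mathcal B$, the wall makes all later terms of (4.11) vanish near it.

Otherwise the point is $u_k$. By (4.9), all terms after that of $F_s$ vanish near $u_k$. The terms $(e_j^Tx)^2$ with $j\ge k$ have zero value and zero gradient at $u_k$. For $j\in I_s$ with $j>k$, (4.3) gives $\bar l_j(u_k)\le l_k(u_k)$, so Lemma 4.2(b) applies.

Hence the value and gradient of $f$ at each evaluation point are determined by choices already made. The construction is well defined, and the method applied to $f$ generates exactly the points used in it.

*Part 4: the condition number.* Define the tails of (4.11) by $T_0=f$ and

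$$T_i=\psi(F_i)+\tau\chi(F_i)T_{i+1}.$$

On $\mathcal B_{j(i)}\setminus\{x^*\}$, in the coordinates of block $j(i)$, we claim that

$$0\le T_{i+1}\le p^{10},\qquad\|\nabla T_{i+1}\|\le p^{10}.\tag{4.12}$$

Indeed, $\psi(F_{i+1})$ and $\|\nabla F_{i+1}\|$ are at most $4p^9$ there. Within a block this follows from (4.8) and (4.10). For the next wall it follows from its expression $p^7\|x-w\|^2-2$. A change of block multiplies gradients by $p^4$. Now use backward induction, starting from a wall whose factor $\chi$ vanishes near the point. Both quantities in (4.12) are at most $4p^9+C\tau p^{19}\le p^{10}$, as claimed.

Differentiating the recursion gives, in the original coordinates,

$$\nabla^2f=\sum_i\gamma_i\chi_iH_i,\qquad\gamma_i=\tau^ip^{8j(i)},\tag{4.13}$$

where, in the coordinates of block $j(i)$,

$$H_i=\psi'(F_i)\nabla^2F_i+\psi''(F_i)\nabla F_i\nabla F_i^T+E_i,$$

$$E_i=\tau\big(T_{i+1}\nabla^2[\chi(F_i)]+\nabla[\chi(F_i)]\nabla T_{i+1}^T+\nabla T_{i+1}\nabla[\chi(F_i)]^T\big).$$

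The matrix $E_i$ vanishes unless $1\le F_i\le2$, and there $\psi'(F_i)\ge\frac12$. Wherever $\chi_i>0$, (4.8) and (4.12) give $\|E_i\|\le Cp^{-3}$. Hence $\|E_i\|\le\frac12\psi'(F_i)\mu_i$.

For $t>0$ we have $\psi''(t)\le L\psi'(t)/t$, and for $t\le\frac12$ we have $\psi''(t)\le2L2^{-L}$. Put $b_i=\frac12\psi'(F_i)\mu_i$. Using $\|\nabla F_i\|^2\le Cp^4\mu_i$ and $L\le Cp\log p$, we obtain, wherever $\chi_i>0$,

$$b_iI\preceq H_i\preceq\big(Cb_i\,p^5\log^3p+CL2^{-L}p^3\,\mathbf 1_{\{F_i>0\}}\big)I.\tag{4.14}$$

Only a wall can have $\chi_i>0$ outside its own ball. There (4.14) also holds, with $\mu_i=2/p$, because $F_i\ge1$ and $\|\nabla F_i\|^2=4(F_i+2)/p$.

It remains to absorb the last term of (4.14). Fix $x\ne x^*$, and let $i_0$ be the first index with $F_{i_0}(x)\ge1$. Then $\chi_{i_0}(x)=1$, so

$$B:=\sum_i\gamma_i\chi_ib_i\ge\frac{\gamma_{i_0}}{4p}.$$

If $F_i(x)>0$, then $x\notin\mathcal B_{j(i)+1}$, and the next wall exceeds $1$ at $x$. Thus $i\ge i_0-p-1$. Since $p^{-20}\le\gamma_{i+1}/\gamma_i\le p^{-12}$, the last terms of (4.14) contribute at most

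$$CL2^{-L}p^3\,p^{20(p+1)}\gamma_{i_0}\le B$$

to (4.13). Consequently,

$$BI\preceq\nabla^2f(x)\preceq C_1B\,p^5\log^3p\;I\tag{4.15}$$

for an absolute constant $C_1$.

By (4.14), $\|H_i\|\le p^7$ wherever $\chi_i>0$, so $\nabla^2f$ is bounded. On $\mathcal B_j$ the terms of earlier blocks vanish. Hence (4.12) and (4.13) show that $f$, $\nabla f$ and $\nabla^2f$ tend to zero at $x^*$. So $f$ is $C^2$ with Lipschitz gradient. The term with index $i_0$ is positive, so $x^*$ is the unique minimizer.

*Part 5: the rate.* Take the largest $p$ with $C_1p^5\log^3p\le K$. By (4.15) and Lemma 2.1, $f\in\mathcal Q_K$. For large $K$ we have $3p^4\le K^{4/5}$ and $p\ge cK^{1/5}/\log^{3/5}K$. Also $x^*\in\mathcal B_0$, so $\|x_0-x^*\|\le R$.

By (4.10), every evaluation point of block $j$ has distance at least $p^{-4j}(p^{-2}-p^{-3})\ge p^{-4j-3}$ from $x^*$. Therefore

$$\|x_k-x^*\|\ge R\,p^{-4}\exp(-4k\log p/p^4),$$

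which implies (4.1). ∎

For gradients we allow more information. A *deterministic line search method* chooses a line at each iteration, using $f(x_0)$, $g(x_0)$ and the restrictions of $f$ and $g$ to all previous lines. It then takes its next iterate anywhere on the new line. This includes CG and quasi-Newton methods with exact or deterministic inexact searches.

**Theorem 4.2** Let $K\ge4$ and $n\ge2$. For every deterministic line search method and every $x_0$, there is $f\in\mathcal Q_K$ with $g_0\neq0$ such that

$$\|g_k\|\ge\frac1{16}\exp\Big(-\frac{Ck\log K}K\Big)\|g_0\|,\qquad k\ge1.\tag{4.16}$$

**Proof** Translate so that $\|x_0\|=2$. Let $\beta=3/K$ and $\phi(x)=\|x\|^{1+\beta}$. The Hessian of $\phi$ has the eigenvalues $(1+\beta)\|x\|^{\beta-1}$ and $\beta(1+\beta)\|x\|^{\beta-1}$. With $\chi$ as above and $\|a\|=\eta\le\frac18$, set

$$\phi_a(x)=\phi(x)+\chi(2\|x\|)\big(\phi(x-a)-\phi(x)\big).$$

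This equals $\phi(x-a)$ for $\|x\|\le\frac12$ and $\phi(x)$ for $\|x\|\ge1$. In between, the added term has gradient and Hessian of norm at most $C\eta$. Choose $\eta=c/K$ so small that $C\eta\le\min\{\beta/2,1/4\}$. Away from $a$, the Hessian of $\phi_a$ then has condition number at most $(2+\beta)/\beta\le K$. On the annulus, $\|\nabla\phi_a\|\ge\frac14$.

Put $r_k=(\eta/2)^k$, $c_0=0$ and $f_0=\phi$. Suppose that $f_k(x)=\phi(x-c_k)$ on the closed ball $B_k$ with centre $c_k$ and radius $r_k$, and that $B_k$ misses the first $k$ lines. The answers for $f_k$ determine the next line. Since $n\ge2$, there is $a$ of norm $\eta$ such that $c_{k+1}=c_k+r_ka$ has distance at least $\eta r_k$ from this line.

Define $f_{k+1}(x)=r_k^{1+\beta}\phi_a((x-c_k)/r_k)$ on $B_k$, and $f_{k+1}=f_k$ elsewhere. The earlier answers are unchanged. The ball $B_{k+1}$ lies within distance $r_k/2$ of $c_k$ and misses the new line, so the induction continues.

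Each $f_k$ satisfies (1.4) by Lemma 2.1(a). The differences $f_{k+1}-f_k$ have $C^1$ norm at most $Cr_k^\beta$. So $f_k$ converges to a $C^1$ function $f$ that satisfies (1.4) and agrees with $f_k$ outside $B_k$.

Outside $B_k$ we have $\|g\|\ge r_k^\beta/4$. The gradient therefore vanishes exactly at the common point of the balls, and $f\in\mathcal Q_K$. Since $x_k\notin B_k$ and $\|g_0\|\le4$, (4.16) follows. ∎

Table 4.1 collects the results.

**Table 4.1:** Order of the asymptotic worst-case cost of one halving on $\mathcal Q_K$, for deterministic methods and large $K$

| Error | Unit of cost | Upper bound | Lower bound |
|---|---|---|---|
| Distance to the minimizer | evaluation | $K^{4/5}\log K$ | $K^{4/5}/\log^4K$ for $n\ge K^{4/5}$ |
| Gradient norm | line search | $K$ | $K/\log K$ for $n\ge2$ |

The function in Theorem 4.1 is not strongly convex, and the gradient in Theorem 4.2 is not Lipschitz. Both features are necessary. Under strong convexity the distance is at most a multiple of $(f-f^*)^{1/2}$, and under a Lipschitz condition so is the gradient norm. Lemma 3.1 would then give a faster asymptotic rate.

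Algorithm 2.2 needs $K$ as input and has large constants, so we make no claim about its practical speed. The exact powers of $\log K$ and the corresponding rates for randomized methods are not determined here.
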